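# A Short Proof of the Convergence Rates of Evolution Strategies With Mirroring and Weighted Recombination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the theorem of Auger, Brockhoff and Hansen on the convergence rate of evolution strategies (ESs) with mirrored sampling and weighted recombination on spherical functions. The original derivation takes an almost sure limit in the dimension $d$ and imports a technical uniform integrability result. Here, both steps are replaced by pointwise inequalities and moments of the $\chi^2$ distribution. One argument covers arbitrary real weights, random and selective mirroring, and resampled lengths. It also shows that the normalized rate is within $O(d^{-1/2})$ of its limit. A separate section proves the large-population formula conjectured by the same authors, on which their value 0.390 rests.

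**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Mirrored sampling lets an ES try a mutation step together with its opposite. Auger, Brockhoff and Hansen [3] combined it with weighted recombination by admitting at most one step of each pair to the weighted sum. Their main result establishes linear convergence with scale-invariant step-size on spherical functions and identifies the limit of the normalized rate as $d\to\infty$ [3, Theorems 3 and 4]. Without mirroring, it reduces to [3, Theorems 1 and 2], and the limit agrees with Arnold's formula [2].

The difficulty is to take the limit of an expected logarithm. The logarithm is singular at the optimum, and the selected steps are neither independent nor normal. In [3], the unmirrored case is handled by splitting over all rankings, taking an almost sure limit in each term, and referring to Jebalia and Auger [8] for uniform integrability. The mirrored cases are treated by analogy. Akimoto, Auger and Hansen [1] later gave finite-dimensional error bounds on convex quadratic functions, using Lipschitz estimates for binomial and trinomial weight functions. Their result concerns unmirrored sampling and the quality gain, which contains no logarithm. For the rigorous limit on the sphere, they too refer to a uniform integrability argument.

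The aim here is a complete proof that needs no such argument. It consists of three observations:

- The recombined step is always one of a fixed number of normal vectors. A nonnegative error term therefore has to be estimated only for one normal vector, without any selection.
- A step cannot end closer to the optimum than the line along which it is taken. This controls the singularity of the logarithm.
- Sorting is 1-Lipschitz. The selected values can thus be compared with their limits without tracking rankings.

Section 2 defines the algorithms, and Section 3 contains the whole proof. Section 4, which that proof does not use, settles Conjecture 1 of [3]. Section 5 concludes.

**Notations.** We write $[v]_1$ for the first coordinate of $v$, $e_1$ for the first unit vector, and $\|\cdot\|$ for the Euclidean norm. The map $\mathrm{sort}$ arranges the entries of a vector in increasing order. The letter $N$ denotes a standard normal vector in $\mathbb R^d$. Its length and direction are independent, and

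$$E\|N\|^2=d,\qquad E\|N\|^4=d(d+2),\qquad E\big(\|N\|^2/d-1\big)^2=2/d .$$

We also use $E[1/\chi^2_k]=1/(k-2)$ for $k\ge3$.

## 2. MIRRORED SAMPLING WITH PAIRWISE SELECTION

### 2.1 The Algorithms

Let $n\ge 1$ be the number of independent offspring and $m\in\{0,\dots,n\}$ the number of mirrored ones ($\lambda_{\rm iid}$ and $\lambda_{\rm m}$ in [3]). An iteration costs $\lambda=n+m$ evaluations. Fix $1\le\mu\le n$ and weights $w\in\mathbb R^\mu$ with $\sum_i|w_i|=1$.

Each iteration draws fresh independent standard normal vectors $N^1,\dots,N^n$. The mirror of $N^j$ is

$$M^j=-N^j\qquad\text{or, with resampled lengths,}\qquad M^j=-\|\tilde N^j\|\,\frac{N^j}{\|N^j\|},$$

where the $\tilde N^j$ are further independent standard normal vectors. Only $m$ mirrors will be evaluated, but defining all of them in advance does not change the law of the algorithm. In both cases,

**(P)** *the $n$ pairs $(N^j,M^j)$ are independent, and each of the $2n$ vectors is standard normal.*

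Given the search point $X_k$ and the step-size $\sigma_k$, steps $v$ are compared by $f(X_k+\sigma_kv)$. Smaller is better, and ties are broken in a fixed order of the indices. The iteration proceeds as follows.

1. List the pairs by index (*random mirroring*) or from the best to the worst $N^j$ (*selective mirroring*).
2. From each of the first $n-m$ pairs keep $N^j$. From each of the last $m$ pairs keep the better of $N^j$ and $M^j$.
3. Order the kept steps from best to worst as $V_1,\dots,V_n$, and set
$$X_{k+1}=X_k+\sigma_kS,\qquad S=\sum_{i=1}^\mu w_iV_i .$$

The case $m=0$ is the $(\mu/\mu_{\rm w},\lambda)$-ES.

### 2.2 Selection on Real Numbers

Applying the same selection to pairs of numbers $(\alpha_j,-\alpha_j)$ defines a map $T:\mathbb R^n\to\mathbb R^n$,

$$T(\alpha)=\mathrm{sort}\big(b_1,\dots,b_{n-m},\,-|b_{n-m+1}|,\dots,-|b_n|\big),$$

where $b=\alpha$ for random mirroring and $b=\mathrm{sort}(\alpha)$ for selective mirroring. Sorting is monotone in each entry and commutes with adding a constant to all entries. It is therefore 1-Lipschitz for the maximum norm, and so is $T$. We put

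$$\xi=\big([N^1]_1,\dots,[N^n]_1\big),\qquad Z=T(\xi).$$

The law of $Z$ does not depend on $d$. It is the one defined in [3, (22) and (23)].

## 3. CONVERGENCE RATES ON SPHERICAL FUNCTIONS

From now on, $f(x)=g(\|x\|)$ with $g$ strictly increasing, and $X_0\neq0$. All statements of this section hold for every variant of Section 2.1.

### 3.1 Finite Dimension Results

The first lemma removes selection from upper bounds. It starts from an enumeration of outcomes, as does the proof of [3, Theorem 2], but discards the events on which the outcomes occur.

**LEMMA 1.** *Let $K=(2n)^\mu$. For any search point, any step-size and any measurable $F:\mathbb R^d\to[0,\infty]$,*

$$E\,F(S)\le K\;E\,F(\|w\|N).$$

PROOF. There are at most $K$ ways to choose an ordered list of $\mu$ vectors from distinct pairs. By (P), the weighted sum of each fixed list has the law of $\|w\|N$. The vector $S$ is always one of these sums, so $F(S)$ is at most the total of their $F$-values. Take expectations. □

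This supplies the integrability needed for linear convergence. The rest of the next proof is the usual argument by isotropy and the law of large numbers, see [3, 4, 5].

**THEOREM 1** (Theorems 1 and 3 of [3]). *Let $d\ge1$ and $\sigma_k=\sigma\|X_k\|$ with $\sigma>0$. Let $S$ be the recombined step of an iteration started at $e_1$, in which steps are thus ranked by $2[v]_1+\sigma\|v\|^2$. Then*

$$\mathrm{CR}(\sigma,w):=-\frac1\lambda E\ln\|e_1+\sigma S\|=-\frac1{2\lambda}E\ln\big(1+2\sigma[S]_1+\sigma^2\|S\|^2\big)$$

*is finite. For $k>k_0$, the variable*

$$-\frac1{\lambda(k-k_0)}\ln\frac{\|X_k\|}{\|X_{k_0}\|}$$

*has expectation $\mathrm{CR}(\sigma,w)$, and it converges almost surely to this value as $k\to\infty$.*

PROOF. The function $\ln\|\cdot\|$ is integrable on the unit ball and lies between $0$ and $\|\cdot\|$ outside it. It is hence integrable under every nondegenerate normal law. By Lemma 1, $L=\ln\|e_1+\sigma S\|$ is integrable.

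Condition on the past, with $X_k\ne0$, and choose an orthogonal matrix $Q$ with $QX_k=\|X_k\|e_1$. For every $v$,

$$\|X_k+\sigma_kv\|=\|X_k\|\,\|e_1+\sigma Qv\| ,$$

and the pairs $(QN^j,QM^j)$ have the same joint law as the original ones. So $\ln(\|X_{k+1}\|/\|X_k\|)$ has the law of $L$, whatever the past. In particular $X_{k+1}\neq0$ almost surely, and by induction these increments are i.i.d. Both claims follow by summing them and using the strong law of large numbers. □

### 3.2 Asymptotic Results

Two estimates are needed. The first expands the logarithm for a single normal vector.

**LEMMA 2.** *For $d\ge4$ and $a>0$,*

$$E\left|\,d\ln\Big\|e_1+\frac adN\Big\|-a[N]_1-\frac{a^2}2\right|\le\frac{a^2}{\sqrt{2d}}+\frac{4a^2+a^4}{2(d-3)} .$$

PROOF. Put $t=a/d$, $R=\|N\|$, $c=[N]_1/R$ and $x=2tRc+t^2R^2$. Then

$$\|e_1+tN\|^2=1+x=(tR+c)^2+1-c^2\ \ge\ 1-c^2 , \tag{1}$$

and the expression inside the absolute value equals

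$$\frac{a^2}2\Big(\frac{R^2}d-1\Big)-\frac d2\big(x-\ln(1+x)\big). \tag{2}$$

By the Cauchy–Schwarz inequality, the first term has mean absolute value at most $a^2/\sqrt{2d}$. For the second, the inequalities $x/(1+x)\le\ln(1+x)\le x$ and (1) give

$$0\le x-\ln(1+x)\le\frac{x^2}{1+x}\le\frac{x^2}{1-c^2}.$$

The ratio $c^2/(1-c^2)$ is $[N]_1^2$ divided by an independent $\chi^2_{d-1}$ variable, so its mean is $1/(d-3)$. Consequently $1/(1-c^2)$ has mean $(d-2)/(d-3)$. Now expand $x^2$. Since $c$ is symmetric and independent of $R$, the cross term has mean zero, and

$$E\,\frac{x^2}{1-c^2}=\frac{4t^2d+t^4d(d+2)(d-2)}{d-3}\le\frac{4a^2+a^4}{d(d-3)} .$$

Multiplying by $d/2$ bounds the second term of (2). □

Inequality (1) is classical: $1-c^2$ is the squared distance to the optimum after an exact line search along $N$. For ESs that actually perform a line search, see [6].

The second estimate concerns the first coordinates of the selected steps.

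**LEMMA 3.** *For an iteration started at $e_1$ with step-size $\sigma/d$, and for every $i$,*

$$E\,\big|[V_i]_1-Z_i\big|\le5\sqrt{n(\sigma^2+4)/d}.$$

PROOF. Define the score

$$s(v)=[v]_1+\frac\sigma2\Big(\frac{\|v\|^2}d-1\Big).$$

Since $\|e_1+\sigma v/d\|^2=1+\sigma^2/d+2\sigma s(v)/d$, the algorithm ranks steps by their scores. Let $\varepsilon$ be the largest of the $3n$ numbers

$$\big|s(N^j)-[N^j]_1\big|,\qquad\big|s(M^j)-[M^j]_1\big|,\qquad\big|[N^j]_1+[M^j]_1\big|. \tag{3}$$

With $\alpha_j=s(N^j)$, we have $|\alpha_j-\xi_j|\le\varepsilon$ and $|s(M^j)+\alpha_j|\le3\varepsilon$. The better step of pair $j$ therefore has a score within $3\varepsilon$ of $\min(\alpha_j,-\alpha_j)=-|\alpha_j|$. The algorithm mirrors exactly those entries of $\alpha$ that are replaced in the definition of $T(\alpha)$. Because sorting and $T$ are 1-Lipschitz,

$$\big|[V_i]_1-Z_i\big|\le\big|[V_i]_1-s(V_i)\big|+\big|s(V_i)-T(\alpha)_i\big|+\big|T(\alpha)_i-T(\xi)_i\big|\le\varepsilon+3\varepsilon+\varepsilon .$$

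It remains to bound $E\varepsilon$. By (P), the first two quantities in (3) have second moment $\sigma^2/(2d)$. The third is zero without resampling. With resampling, it is the absolute value of the product of $[N^j]_1/\|N^j\|$ and $\|N^j\|-\|\tilde N^j\|$. These factors are independent, and their second moments are $1/d$ and

$$2\operatorname{Var}\|N\|\le2E\big(\|N\|-\sqrt d\big)^2\le\frac2dE\big(\|N\|^2-d\big)^2=4 .$$

Adding the $3n$ second moments gives $(E\varepsilon)^2\le E\varepsilon^2\le n(\sigma^2+4)/d$. □

The main theorem follows by adding the two errors.

**THEOREM 2** (Theorems 2 and 4 of [3], with an error term). *For random or selective mirroring, with or without resampled lengths, and for every $\sigma>0$,*

$$d\;\mathrm{CR}\Big(\frac\sigma d,w\Big)=-\frac1\lambda\left(\frac{\sigma^2}2\sum_{i=1}^\mu w_i^2+\sigma\sum_{i=1}^\mu w_i\,EZ_i\right)+O(d^{-1/2})$$

*as $d\to\infty$. The implied constant depends only on $n$ and $\sigma$.*

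PROOF. Apply Lemma 1 to

$$F(v)=\left|\,d\ln\Big\|e_1+\frac\sigma dv\Big\|-\sigma[v]_1-\frac{\sigma^2\|w\|^2}2\right| ,$$

and then Lemma 2 with $a=\sigma\|w\|\le\sigma$. This gives $EF(S)=O(d^{-1/2})$, whence

$$-\lambda d\;\mathrm{CR}\Big(\frac\sigma d,w\Big)=\frac{\sigma^2\|w\|^2}2+\sigma\sum_{i=1}^\mu w_i\,E[V_i]_1+O(d^{-1/2}).$$

By Lemma 3, $E[V_i]_1=EZ_i+O(d^{-1/2})$. □

The optimal parameters are now found as in [2, 3]. With $y=\sigma w$, the limit in Theorem 2 reads

$$\frac1{2\lambda}\sum_{i=1}^\mu\Big((EZ_i)^2-(y_i+EZ_i)^2\Big). \tag{4}$$

Its supremum is $\frac1{2\lambda}\sum_{i\le\mu}(EZ_i)^2$, which is [3, (24)]. Unless all these expectations vanish, it is attained at $\sigma=\sum_{i\le\mu}|EZ_i|$ and $w_i=-EZ_i/\sigma$.

## 4. LARGE POPULATIONS

The Lipschitz property of $T$ also yields the formula left open in [3]. Write $x_-=\max(-x,0)$, entrywise for vectors. The numbers $EZ_i$ are nondecreasing in $i$. By (4), the supremum of the asymptotic rate over $\sigma$, $\mu$ and positive weights is therefore

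$$\mathrm{CR}^+(n,m)=\frac{\|(EZ)_-\|^2}{2(n+m)} .$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The first half of the next proof recovers a classical fact on expected order statistics, see Hoeffding [7].

**THEOREM 3** (Conjecture 1 of [3]). *For selective mirroring, if $n\to\infty$ and $m/n\to r\in[0,1/2]$, then*

$$\mathrm{CR}^+(n,m)\longrightarrow\frac1{2(1+r)}\left(\frac12+\int_{-\infty}^{\Phi^{-1}(r)}x^2\varphi(x)\,dx\right).$$

PROOF. Take $\xi$ to be the first $n$ terms of one i.i.d. standard normal sequence. Put $Y=\mathrm{sort}(\xi)$ and $q=EY$. Identify a vector $y\in\mathbb R^n$ with the step function $u\mapsto y_{\lceil nu\rceil}$ on $(0,1)$, so that $\int y^2=\|y\|^2/n$.

For each $u$, the sample quantile $Y(u)$ tends almost surely to $\Phi^{-1}(u)$. Moreover, $E\int Y^2=1=\int(\Phi^{-1})^2$. Convergence almost everywhere together with convergence of the $L^2$ norms implies convergence in $L^2$, so $E\int(Y-\Phi^{-1})^2\to0$. Jensen's inequality then gives $q\to\Phi^{-1}$ in $L^2(0,1)$. Hence $E\|Y-q\|^2=o(n)$.

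By the rearrangement inequality, sorting is 1-Lipschitz for the Euclidean norm as well, and so is $T$. Since $Z=T(Y)$,

$$\|(EZ)_--T(q)_-\|\le E\|T(Y)-T(q)\|\le E\|Y-q\|=o(\sqrt n).$$

The vector $q$ is sorted and satisfies $q_{n+1-i}=-q_i$. Using $1-r\ge1/2$, we obtain

$$\frac{\|T(q)_-\|^2}n=\int_0^{1-m/n}(q_-)^2+\int_0^{m/n}q^2\longrightarrow\frac12+\int_0^r\Phi^{-1}(u)^2\,du .$$

Thus $\|(EZ)_-\|^2/n$ has the same limit. Substitute $u=\Phi(x)$ and multiply by $n/(2(n+m))$. □

The numerical maximization of this expression in [3] gives about $0.390$, at $r\approx0.1886$.

## 5. SUMMARY AND CONCLUSION

The convergence rate theorems of [3] have been proved for all variants and all real weights, without any result from the ES literature. The simplification comes from treating the logarithm and the selection separately. Lemma 2 involves no selection, Lemma 3 involves no logarithm, and Lemma 1 connects them. No limit in $d$ is exchanged with an expectation, so uniform integrability is not needed and an error bound comes with the proof.

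The constant $K=(2n)^\mu$ is crude. It suffices for a fixed population, which is the setting of [3], and for Theorem 3, where the dimension tends to infinity first. Populations that grow in proportion to the dimension call for finer estimates, such as those obtained for the quality gain in [1].
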